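# Oversampled Adaptive Sensing with Gaussian Projections: Exact Decoupling and Optimal Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In oversampled adaptive sensing (OAS), a signal is measured through random projections in several subframes, and the gain of each sample is chosen from the earlier measurements. The large-system analysis of this scheme has so far been heuristic. We make it exact for Gaussian projections, i.i.d. sub-Gaussian signals, a fixed number of subframes and a finite set of gains. The adaptation rule is arbitrary. When a vanishing fraction of the samples is revealed to the estimator, the posterior marginals decouple into a controlled scalar Gaussian channel whose signal-to-noise ratios minimize a nested sequence of potentials. Without such side information, and outside a countable set of noise levels, the least mean squared error (MSE) over all rules converges to the value of a scalar control problem, with or without an energy budget. As an application, we consider Bernoulli–Gaussian signals measured at a rate above their sparsity. At low noise, on–off adaptation does not lower the error to first order relative to non-adaptive sensing with equally many measurements, although it can save energy.

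## I. Introduction

An array of sensors has a fixed time in which to measure $N$ signal samples. OAS [1], [2] splits this time into $M$ subframes. After each subframe, the receiver updates its posterior and decides how strongly each sample enters the next projections. The basic questions are what error a given rule achieves, and what error the best rule achieves.

Earlier theory falls into two groups.

1. For adaptive sensing, there are procedures for sparse signals [3], [4] and lower bounds valid for all strategies [5]. These chiefly determine scaling laws. Sharper guarantees exist when samples are observed individually [6].
2. For non-adaptive Gaussian projections, the error is known exactly. The replica method predicts that the system decouples into scalar channels [7], and the resulting formulas were proved in [8], [9]. Non-uniform gains fixed in advance were studied in [10].

### A. Decoupling under Feedback

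Müller, Bereyhi and Mecklenbräuker [1] proposed to connect these groups by applying the decoupling principle to each subframe and adding the scalar outputs. Their analysis concerns one thresholding rule, rests on an ergodicity conjecture, and is offered as a heuristic bound.

An exact theory faces three obstacles. The gains depend on the earlier matrices, so the stacked matrix no longer has independent entries. Later subframes remove interference from earlier ones, so a subframe has no fixed effective noise level. Finally, the fixed-point equations can have several solutions, and feedback might affect which one is selected.

### B. Contributions

We work with Gaussian projections, an i.i.d. sub-Gaussian signal, fixed $M$ and finitely many gain levels.

1. *Decoupling for every rule.* Theorem 1 identifies the limiting posterior marginals, given vanishing side information, and the mutual information. The rule may be any function of the past matrices and measurements. No high-temperature or single-crossing assumption is made.
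2. *The optimal rule.* Theorem 2 gives a single-letter formula for the least MSE, without side information, at all but countably many noise levels. It is approached by rules that choose each gain from one scalar history per sample. We know of no earlier exact optimum for adaptive random projections in the proportional regime.
3. *The source of the gain.* Corollary 1 separates the effects of oversampling and of on–off adaptation for Bernoulli–Gaussian signals.

The proof uses pinning [11], [12], the Gaussianity of random projections [13], and interpolation in the spirit of [14]. Feedback is handled by two further steps. A block cavity argument holds simultaneously for all gain patterns. A transportation argument then replaces the past matrices by surrogates that are independent of the gains. The underlying principle, that nearly orthogonal posterior fluctuations give estimates uniform over exponentially many choices, also appears in Subag's work on spin glasses [15].

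### C. Notation

We write $[N]=\{1,\dots,N\}$, and $D(\cdot\|\cdot)$ for relative entropy. Constants $C,c>0$ do not depend on $N$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. Inequalities between vectors are entrywise.

## II. Bayesian OAS Framework

We consider the following model.

(a) The entries of $x\in\mathbb R^N$ are i.i.d. with a sub-Gaussian law $P$.

(b) In subframe $m\in[M]$, the receiver observes $A_m$ and
$$y_m=A_mW_mx+z_m .\tag{1}$$
The matrix $A_m\in\mathbb R^{K_m\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries, and $z_m\sim\mathcal N(0,I)$. The signal, matrices and noise vectors are independent. As $N\to\infty$, $K_m/N\to\alpha_m$.

(c) The matrix $W_m=\operatorname{diag}(\sqrt{w_{m,n}})$ has *gains* $w_{m,n}$ in a fixed finite set $\mathbb W\subset[0,\infty)$ that contains $0$.

(d) Let $Y_k$ consist of an independent random seed and $(A_m,y_m)_{m\le k}$. A *rule* chooses each $W_m$ as a measurable function of $Y_{m-1}$.

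Hard adaptation in [1], with Gaussian matrices, inverse load $\rho$ and noise variance $\sigma^2$, is the case $\alpha_m=1/\rho$ and $\mathbb W=\{0,\rho/(M\sigma^2)\}$. We assume $\alpha_m>0$, except that Theorem 1 also allows $\alpha_m=0$ for use in a later proof.

### A. Performance Measure

Fix an energy budget $\mathcal E\in(0,\infty]$, and let $\lambda>0$ be the inverse noise level. Consider the rules with gains in $\lambda\mathbb W$ that satisfy
$$\frac1N\sum_{m,n}\alpha_mw_{m,n}\le\lambda\mathcal E\quad\text{almost surely.}$$
Let $D_N(\lambda)$ be the infimum of $\mathbb E\|x-\hat x(Y_M)\|^2/N$ over these rules and all estimators.

### B. Some Definitions

Put $P_{h,\tau}(dx)\propto e^{hx-\tau x^2/2}P(dx)$, and let $V(h,\tau)$ be its variance. Let $\mathsf I(h,\tau;v)$ be the mutual information of a scalar Gaussian channel with signal-to-noise ratio $v$ and input law $P_{h,\tau}$. Define
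$$g_m(\gamma)=\tfrac12\big(\gamma-\alpha_m-\alpha_m\log(\gamma/\alpha_m)\big).$$
If $\alpha_m=0$, only $\gamma=0$ occurs and $g_m=0$.

**Definition 1 (Decoupled system).** A decoupled system consists of vectors $\gamma_k=(\gamma_{m,k})_{m\le k}$, $k\in[M]$, and a law of scalars $(x,w_1,h_1,\dots,w_M,h_M)$ with $w_k\in\mathbb W$. Set $h_0=\tau_0=\gamma_{k,k-1}=0$ and
$$\tau_k=\sum_{m\le k}\gamma_{m,k}w_m,\qquad \Delta_k=\tau_k-\tau_{k-1},\qquad H_k=(w_m,h_m)_{m\le k}.$$
The following must hold for every $k$.

- **(D1)** $x\sim P$, and $w_k$ is independent of $x$ given $H_{k-1}$.
- **(D2)** Given $(x,H_{k-1},w_k)$, the increment $h_k-h_{k-1}$ is $\mathcal N(\Delta_kx,\Delta_k)$.
- **(D3)** On the box $\gamma_{m,k-1}\le\gamma_m\le\alpha_m$, $m\le k$, the vector $\gamma_k$ minimizes
$$\Phi_k(\gamma)=I(x;H_{k-1})+\mathbb E\,\mathsf I\Big(h_{k-1},\tau_{k-1};\sum_{m\le k}\gamma_mw_m-\tau_{k-1}\Big)+\sum_{m\le k}g_m(\gamma_m).\tag{2}$$

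The system is *regular* if all these minimizers are unique.

Any choice of kernels for $w_k$ given $H_{k-1}$ generates a decoupled system recursively. By Bayes' rule, $x$ has law $P_{h_k,\tau_k}$ given $H_k$. Write $V_k=V(h_k,\tau_k)$. Then
$$\gamma_{m,k}=\frac{\alpha_m}{1+\mathbb E[w_mV_k]}.\tag{3}$$
Indeed, the I-MMSE relation [16] gives $2\partial_m\Phi_k(\gamma_k)=\mathbb E[w_mV_k]+1-\alpha_m/\gamma_{m,k}$. This is nonnegative on the upper face of the box. On the lower face it is nonpositive, by induction and $\mathbb E[w_mV_k]\le\mathbb E[w_mV_{k-1}]$. It therefore vanishes at a minimizer.

For $M=1$ and constant gain, (2) is the usual replica potential [8]. For $M>1$, equation (3) shows that the quality $\gamma_{m,k}$ of subframe $m$ keeps improving as later subframes arrive. The stacked system of [1] assigns a single noise level to each subframe and does not include this effect.

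## III. Asymptotic Characterization of OAS

### A. Decoupling Principle

Let $L=\lceil N/\sqrt{\log N}\rceil$. Independently of everything else, draw a uniform subset $S\subset[N]$ whose size is uniform on $\{L+1,\dots,2L\}$. We *pin* these samples by giving $G=(S,x_S)$ to the estimator. The rule does not see $G$. Put $\mathcal F_k=\sigma(Y_k,G)$, and for $m\le k$ let
$$\bar x_k=\mathbb E[x|\mathcal F_k],\qquad \bar z_{m,k}=\mathbb E[z_m|\mathcal F_k]=y_m-A_mW_m\bar x_k .$$
With $a_{m,n}$ the $n$th column of $A_m$, define
$$\gamma^N_{m,k}=\frac{\|\bar z_{m,k}\|^2}{N},\qquad \tau_{k,n}=\sum_{m\le k}\gamma^N_{m,k}w_{m,n},\qquad h_{k,n}=\tau_{k,n}\bar x_{k,n}+\sum_{m\le k}\sqrt{w_{m,n}}\,a_{m,n}^{\mathsf T}\bar z_{m,k}.\tag{4}$$
Let $\Lambda_N$ be the empirical law of $(x_n,w_{1,n},h_{1,n},\dots,w_{M,n},h_{M,n})$ over $n\in[N]$.

**Theorem 1.** *In the model of Section II, the following hold for every sequence of rules and every $k\le M$.*

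(a) $\displaystyle\frac1N\sum_n\mathbb E\,\big\|\mathrm{Law}(x_n|\mathcal F_k)-P_{h_{k,n},\tau_{k,n}}\big\|_{\rm TV}\to0.$

(b) *The sequence $(\gamma^N,\Lambda_N)$ is tight, and every subsequential limit in law $(\gamma,\Lambda)$ is almost surely a decoupled system.*

(c) *Along such a subsequence, $\mathbb E\|x-\bar x_k\|^2/N\to\mathbb E\,\mathbb E_\Lambda V_k$ and $I(x;Y_k)/N\to\mathbb E\,\Phi_k(\gamma_k)$.*

Here $\mathbb E_\Lambda$ averages within the limiting system, and $\mathbb E$ averages over that system. The limit can be random, for instance when the rule tosses a common coin.

The proof occupies the next three subsections. It uses the following facts throughout.

*Moments.* By Jensen's inequality, $x_n$, $\bar x_{k,n}$, $\gamma^N_{m,k}$ and $h_{k,n}$ have moments of every order bounded uniformly in $n$ and $N$. This gives tightness, and it upgrades convergence in probability to convergence of means for functions of polynomial growth. Since $P$ is sub-Gaussian, the log-normalizer and the second moment of $P_{h,\tau}$ are continuous and $O(1+h^2+\tau)$. For the second moment this follows from the Donsker–Varadhan inequality.

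*Cavity data.* Let $a_n$ stack the columns $a_{m,n}$, and let $z$ stack the $z_m$. Put $W=(W_m)_{m\le M}$ and $\mathcal C=(S,x,z,(a_n)_{n\notin S})$. The rule contributes no factor to the likelihood. Thus the posterior given $\mathcal F_k$ weights a candidate $x'$ with $x'_S=x_S$ by
$$\prod_{m\le k}\exp\big(-\tfrac12\|z_m+A_mW_m(x-x')\|^2\big).$$
Consequently, the conditional law of $(x,z)$ given $\mathcal F_k$ is a fixed function of $(\mathcal C,W)$. The columns $(a_p)_{p\in S}$ are independent of $\mathcal C$, although they are not independent of $W$.

*Exchange.* Let $(p,q)$ be a uniform pair of distinct elements of $S$. The law of $(S\setminus\{p,q\},p,q)$ is within $o(1)$ in total variation of that of $(S,n,n')$, with $n,n'$ independent and uniform on $[N]$. The same holds for a single index.

### B. Pinning and Projections under Feedback

**Lemma 1.** *Let $\varphi$ be the identity or a bounded function, applied entrywise.*

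(a) *Both $\|\mathrm{Cov}(\varphi(x)|\mathcal F_k)\|_F$ and $\|\mathrm{Cov}(z|\mathcal F_k)\|_F$ are $o_P(N^{2/3})$.*

(b) *Unpinning $p$ changes the vectors $\bar x_k$, $\bar z_{m,k}$ and $(h_{k,n})_n$ by $o_P(\sqrt N)$ in norm, and changes $\gamma^N$ by $o_P(1)$.*

(c) $I(G;Y_M)=O(L)$.

*Proof.* Reveal the samples in uniformly random order, and let $\Sigma$ be the current conditional covariance of $\varphi(x)$. By linear regression on the next revealed entry, $\mathbb E\operatorname{tr}\Sigma$ drops by at least $N^{-1}\mathbb E\sum_{n,n'}\Sigma_{nn'}^2/\Sigma_{nn}$, with $0/0=0$. The total drop is $O(N)$. Averaging over the $L$ possible sizes of $S$ gives
$$\mathbb E\sum_{n,n'}\Sigma_{nn'}^2/\Sigma_{nn}=O(N^2/L).$$
Since $\max_n\Sigma_{nn}=O_P(\log N)$, we obtain $\|\Sigma\|_F^2=O_P(N\log^{3/2}N)$.

For $m\le k$, we have $z_m-\bar z_{m,k}=-A_mW_m(x-\bar x_k)$ and $\|A_m\|_{\rm op}=O_P(1)$. The later noise vectors are independent of the past. This proves (a).

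The same telescoping sum shows that unpinning changes $\bar x_k$ by $O(N/L)$ in mean square. With (4), this proves (b).

For (c), the independence of $x_S$ and $x_{S^c}$ given $S$, and the chain rule, give
$$I(G;Y_M)\le I(x_S;Y_M|S,x_{S^c})\le\tfrac12\sum_m\mathbb E\Big\|\sum_{n\in S}a_{m,n}\sqrt{w_{m,n}}\,x_n\Big\|^2=O(L).\qquad\blacksquare$$

Put $\bar z_{k,k-1}=0$ and $d_m=\bar z_{m,k}-\bar z_{m,k-1}$. By part (a), the cross terms in the relevant squared norms are $o_P(N)$. Hence
$$\frac{\|z_m-\bar z_{m,k}\|^2}{N}=\alpha_m-\gamma^N_{m,k}+o_P(1),\qquad \frac{\|d_m\|^2}{N}=\gamma^N_{m,k}-\gamma^N_{m,k-1}+o_P(1).\tag{5}$$

The next lemma lets us treat a pinned column as independent of the gains.

**Lemma 2.** *Let $\pi$ be a law of a real vector $v$ and a complex number $f$ with $|f|\le2$. Suppose that $\pi$ is a fixed measurable function of $(p,q,W,\mathcal C,a_q)$, and that $\|\int vv^{\mathsf T}d\pi\|_F=o_P(N^{2/3})$. Then*
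$$X=\int f\,\big(e^{\mathrm i a_p^{\mathsf T}v}-e^{-\|v\|^2/2N}\big)\,d\pi\to0\quad\text{in probability.}$$

*Proof.* First substitute a deterministic gain pattern for $W$, and fix $q$. Given $(\mathcal C,a_q)$, the columns $a_p$ with $p\in S\setminus\{q\}$ are independent Gaussian vectors. Integration over $a_p$ gives
$$\mathbb E_{a_p}|X|^2\le4\iint e^{-(\|v\|^2+\|v'\|^2)/2N}\big|e^{v^{\mathsf T}v'/N}-1\big|\,d\pi\,d\pi'\le\frac4N\iint|v^{\mathsf T}v'|\,d\pi\,d\pi'\le\frac4N\Big\|\int vv^{\mathsf T}d\pi\Big\|_F .$$
Call $p$ *bad* if the last norm is at most $N^{2/3}$ and $|X|>\varepsilon$. These events are conditionally independent, and each has probability at most $4\varepsilon^{-2}N^{-1/3}$. The probability that some gain pattern and some $q$ have at least $\varepsilon L$ bad indices is therefore at most
$$N\,|\mathbb W|^{MN}\,2^N\,\big(4\varepsilon^{-2}N^{-1/3}\big)^{\varepsilon L}.$$
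This tends to zero because $L\log N\gg N$. The bound covers the pattern actually chosen, so $\mathbb P(|X|>\varepsilon)\le\varepsilon+o(1)$. ∎

### C. Derivation of the Scalar Channel

**Lemma 3.** *Theorem 1(a) holds, and the posterior means and variances also agree with those of $P_{h_{k,n},\tau_{k,n}}$ up to an average error $o_P(1)$. Unpinning $p$ changes $h_{k,p}$ by $o_P(1)$. Moreover,*
$$\alpha_m-\gamma^N_{m,k}=\gamma^N_{m,k}\,\frac1N\sum_nw_{m,n}V(h_{k,n},\tau_{k,n})+o_P(1).\tag{6}$$

*Proof.* We suppress $k$, $N$ and, where possible, $p$. Let $\zeta_m=a_{m,p}^{\mathsf T}z_m$ and $\bar\zeta_m=a_{m,p}^{\mathsf T}\bar z_m$ for $m\le k$. Apply Lemma 2 with $f=1$ to the posterior law of $v=(\theta_m(z_m-\bar z_m))_{m\le k}$, where $\theta\in\mathbb R^k$. With (5), this gives
$$\mathbb E\big[e^{s^{\mathsf T}\zeta}\,\big|\,\mathcal F_k,p\big]=\exp\Big(s^{\mathsf T}\bar\zeta+\tfrac12\sum_ms_m^2(\alpha_m-\gamma_m)\Big)+o_P(1)\tag{7}$$
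for $s=\mathrm i\theta$.

Each exponential moment of $\zeta$ is bounded for large $N$. Both sides of (7) are thus entire functions of $s\in\mathbb C^k$ that are locally bounded in probability. By Montel's theorem and the identity theorem, (7) holds locally uniformly, together with its derivatives.

Let $\mathcal F^-$ denote the information with $p$ known but unpinned. Replacing the true value $x_p$ by $x'=x_p+t$ multiplies the likelihood by
$$\exp\sum_m\big(t\sqrt{w_m}\,\zeta_m-\tfrac12t^2w_m\|a_{m,p}\|^2\big),$$
and shifts $\zeta_m$ by $-t\sqrt{w_m}\|a_{m,p}\|^2$. Here $\|a_{m,p}\|^2=\alpha_m+o_P(1)$.

By (7), the posterior average of this factor is $\exp(t\sum_m\sqrt{w_m}\bar\zeta_m-t^2\tau/2)+o_P(1)$, locally uniformly in $t$. Since $p$ is pinned, (4) reads $h=\tau x_p+\sum_m\sqrt{w_m}\bar\zeta_m$. The exponential is therefore proportional to $e^{hx'-\tau x'^2/2}$. Differentiating (7) also shows that the conditional mean of $\zeta_m$, given $\mathcal F^-$ and the value $x'$, is
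$$\bar\zeta_m-\sqrt{w_m}\,\gamma_m(x'-x_p)+o_P(1).$$

The moment bounds make large $|x'|$ negligible. Hence $\mathrm{Law}(x_p|\mathcal F^-)$ approaches $P_{h,\tau}$ in total variation and in its first two moments, and
$$\mathbb E[\zeta_m|\mathcal F^-]=\bar\zeta_m-\sqrt{w_m}\,\gamma_m\big(\mathbb E[x_p|\mathcal F^-]-x_p\big)+o_P(1),$$
$$\mathrm{Cov}(x_p,\zeta_m|\mathcal F^-)=-\sqrt{w_m}\,\gamma_mV(h,\tau)+o_P(1).$$
Insert the first identity into (4) and use Lemma 1(b). This shows that unpinning changes $h$ by $o_P(1)$.

By exchange, the statements about the marginal and the covariance hold for a uniform index $n$ under $\mathcal F_k$. Finally,
$$\sum_n\sqrt{w_{m,n}}\,\mathrm{Cov}(x_n,a_{m,n}^{\mathsf T}z_m|\mathcal F_k)=-\mathbb E\big[\|z_m-\bar z_m\|^2\,\big|\,\mathcal F_k\big].$$
Together with (5), this gives (6). ∎

From now on, fix a subsequence along which $(\gamma^N,\Lambda_N)$ converges in law to $(\gamma,\Lambda)$.

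**Lemma 4.** *Almost surely, the limit satisfies (D1), (D2), (3) and $\gamma_{m,k-1}\le\gamma_{m,k}\le\alpha_m$.*

*Proof.* The inequalities follow from (5), and (3) follows from (6). It suffices to check (D1) and (D2) on countably many bounded Lipschitz test functions.

Let $f_n$ be such a function of $(H_{k-1,n},w_{k,n})$. It is $\mathcal F_{k-1}$-measurable, so Lemma 1(a) gives
$$\frac1N\sum_nf_n\big(\varphi(x_n)-\mathbb E[\varphi(x_n)|\mathcal F_{k-1}]\big)=o_P(1).$$
By Lemma 3, the law of $x$ given $(H_{k-1},w_k)$ under $\Lambda$ is $P_{h_{k-1},\tau_{k-1}}$. This proves (D1).

For (D2), let $f_n$ depend also on $x_n$. Put $\Delta_n=\tau_{k,n}-\tau_{k-1,n}$ and
$$\psi_n=f_n\big(e^{\mathrm i\theta(h_{k,n}-h_{k-1,n}-\Delta_nx_n)}-e^{-\theta^2|\Delta_n|/2}\big).$$
We must show that $\mathbb E|N^{-1}\sum_n\psi_n|^2\to0$. By exchange, this expectation equals $\mathbb E\psi_p\overline{\psi_q}+o(1)$, computed with $p$ and $q$ unpinned. Pinning $q$ changes $\psi_p$ by $o_P(1)$ by Lemma 1(b), and so does pinning $p$ by Lemma 3. The same applies to $\psi_q$. We may therefore compute with both indices pinned.

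In that case, with $v_p=(\sqrt{w_{m,p}}\,d_m)_{m\le k}$ padded by zeros,
$$h_{k,p}-h_{k-1,p}-\Delta_px_p=a_p^{\mathsf T}v_p,\qquad \Delta_p=\|v_p\|^2/N+o_P(1).$$
Condition on $\mathcal F_{k-1}$, $p$, $q$, $a_{k,p}$ and $a_{k,q}$. Then $f_p$ and $f_q$ are fixed.

The vector $d=(d_m)_{m\le k}$ does not involve the pinned columns of $A_k$, so its conditional law is a function of $(\mathcal C,W)$. It is a conditional expectation of the centered noise. Its second-moment matrix is therefore dominated by the corresponding block of $\mathrm{Cov}(z|\mathcal F_{k-1})$.

Apply Lemma 2 with $v=\theta v_p$ and $f=e^{-\mathrm i\theta a_q^{\mathsf T}v_q}-e^{-\theta^2\|v_q\|^2/2N}$. It gives $\mathbb E\psi_p\overline{\psi_q}\to0$. ∎

Lemmas 3 and 4 also give the MSE statement in Theorem 1(c).

### D. Selection of the Fixed Point

It remains to prove (D3) and the information formula. Put
$$J_k=\frac1NI(x;Y_k|G),\qquad \mathcal I_k=\mathbb E_\Lambda\log\frac{dP_{h_k,\tau_k}}{dP}(x),\qquad \Gamma_k=\sum_{m\le k}g_m(\gamma_{m,k}).$$
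Then $\mathcal I_k=I(x;H_k)$ within $\Lambda$, and $\Phi_k(\gamma_k)=\mathcal I_k+\Gamma_k$. These quantities are bounded, by (3). For $k=0$ they all vanish.

We use Talagrand's inequality [17] in the following form. If $\nu=\mathcal N(0,\Sigma)$ with $0\prec\Sigma\preceq I$, then any law $\mu$ can be coupled to $\nu$ with mean squared distance at most $2D(\mu\|\nu)$.

**Step 1: Surrogate matrices.** Fix $k$. Round the entries of $\bar x_k$, $h_k$ and $\gamma_k^N$ up to multiples of $1/N$, and mark rounded quantities by a tilde. Let $\Theta$ consist of

- $G$ and the rounded quantities;
- the gains $W_m$ for $m\le\min(k+1,M)$;
- an $\mathcal F_k$-measurable vector $r$ from a fixed finite set, chosen in Step 3.

Then $\Theta$ is $\mathcal F_k$-measurable, and its entropy given $G$ is $O(N\log N)$. Since $A=(A_m)_{m\le k}$ is independent of $G$, we have $I(A;\Theta)=O(N\log N)$.

Apply Talagrand's inequality to $\sqrt NA$ given $\Theta$. This produces matrices $A'$, generated from $(A,\Theta)$ and fresh randomness, such that
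$$A'\overset{d}=A,\qquad A'\text{ is independent of }\Theta,\qquad\mathbb E\|A-A'\|_F^2=O(\log N).$$

Define
$$u_m=W_m(x-\tilde x)\,\mathbf 1\{\|x-\tilde x\|^2\le(\operatorname{Var}P+1)N\},\qquad s_m=\|u_m\|^2/N .$$
The indicator tends to one in probability, and $s_m$ is bounded. Lemmas 3 and 4 give
$$\gamma^N_{m,k}(1+s_m)=\alpha_m+o_P(1).\tag{8}$$
Given $(\mathcal F_k,A')$, the mean of $\|(A_m-A_m')W_m(x-\bar x_k)\|^2$ is at most $C\|A-A'\|_F^2\,\|\mathrm{Cov}(x|\mathcal F_k)\|_F=o_P(N)$. Hence (5) gives
$$\|A_m'u_m\|^2/N=\alpha_m-\gamma^N_{m,k}+o_P(1).\tag{9}$$

**Step 2: Lower bound on the information.** Let $Q_u$ be the law under which all rows of $A'$ are independent, with those of $A_m'$ distributed as $\mathcal N(0,(NI+u_mu_m^{\mathsf T})^{-1})$. The law of $A'$ given $\Theta$ is $Q_0$, and
$$\log\frac{dQ_u}{dQ_0}(A')=\frac12\sum_{m\le k}\big(K_m\log(1+s_m)-\|A_m'u_m\|^2\big).$$
By (8) and (9), this has mean $N\mathbb E\Gamma_k+o(N)$. Therefore
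$$0\le\kappa:=\mathbb E\,D\big(\mathrm{Law}(A'|x,\Theta)\,\|\,Q_u\big)=I(x;A'|\Theta)-N\mathbb E\Gamma_k+o(N).\tag{10}$$

Data processing gives $I(x;A'|\Theta)\le NJ_k-I(x;\Theta|G)$. Using a product of tilted priors as a trial posterior, we also have
$$I(x;\Theta|G)\ge\mathbb E\sum_{n\notin S}\log\frac{dP_{\tilde h_n,\tilde\tau_n}}{dP}(x_n)=N\mathbb E\mathcal I_k+o(N).$$
Combining these bounds,
$$0\le\kappa/N\le J_k-\mathbb E\Phi_k(\gamma_k)+o(1).\tag{11}$$

**Step 3: Upper bound for the next subframe.** Suppose $k<M$ and $J_k\to\mathbb E\Phi_k(\gamma_k)$. Then $\kappa=o(N)$ by (11).

List as $R_1,\dots,R_T$ first the rows of $A'$, and then the rows of $A_{k+1}$, each paired with its measurement. Given $(x,\Theta)$, the new subframe is independent of $(Y_k,A')$. So (10) implies
$$N(J_{k+1}-J_k)\le I(x;A_{k+1},y_{k+1}|\Theta,A')\le I(x;R|\Theta)-N\mathbb E\Gamma_k+o(N).\tag{12}$$

For the rows of $A'$, write $\kappa=\sum_t\kappa_t$ by the chain rule. Thus $\kappa_t$ is the mean divergence of $\mathrm{Law}(R_t|x,\Theta,R_{<t})$ from the corresponding factor of $Q_u$. Put $\kappa_t=0$ for the new rows.

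We replace the rows one at a time by channels that observe the samples separately. Take $r\in(0,1]^{k+1}$. Set $r_m^0=\tilde\gamma_{m,k}/\alpha_m$ for $m\le k$, $r^0_{k+1}=0$, and $\beta_m=(r_m-r_m^0)_+$. For a row $t$ in subframe $m$, define
$$U_t=\sqrt{\beta_m/N}\,W_mx+Z_t,$$
with independent standard Gaussian vectors $Z_t$. If $\alpha_m=0$, take $\beta_m=0$. Such a subframe has $o(N)$ rows, each costing $O(1+\kappa_t)$ in the estimates below, so we ignore it.

Add also $U_0=(\eta,\sqrt\eta\,x+Z_0)$, with $\eta$ uniform on $[0,N^{-1/2}]$. It carries $O(\sqrt N)$ information. With $\mathcal G_t=\sigma(\Theta,U_0,R_{<t},U_{>t})$, telescoping gives
$$I(x;R|\Theta)\le I(x;U_1,\dots,U_T|\Theta)+\sum_t\big[I(x;R_t|\mathcal G_t)-I(x;U_t|\mathcal G_t)\big]+o(N).\tag{13}$$

Let $e_t=\operatorname{tr}(W_m^2\,\mathrm{Cov}(x|\mathcal G_t))/N$. We claim that, uniformly in $t$,
$$I(x;U_t|\mathcal G_t)\ge\tfrac12\mathbb E[\beta_me_t]-o(1),\tag{14}$$
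$$I(x;R_t|\mathcal G_t)\le\tfrac12\mathbb E[\log(1+e_t)-r_m^0e_t]+C(\kappa_t+\sqrt{\kappa_t})+o(1).\tag{15}$$

*Proof of (14).* The I-MMSE relation gives (14) with $e_t$ evaluated after observing $U_t$. Observing $U_t$ is less informative than raising $\eta$ by $C/N$. The MSE per sample is bounded and monotone in $\eta$. Averaging over $\eta$ thus shows that $U_t$ lowers $\mathbb Ee_t$ by only $O(N^{-1/2})$.

*Proof of (15).* For a new row, this follows from the Gaussian capacity bound and Jensen's inequality.

For a surrogate row, put
$$b=\sqrt NR_t,\qquad \hat u=\frac{u_m}{\sqrt{N+\|u_m\|^2}},\qquad \Sigma_x=I-\hat u\hat u^{\mathsf T},\qquad \Sigma=\mathbb E[\Sigma_x|\mathcal G_t].$$
Under $Q_u$, the vector $b$ has law $\mathcal N(0,\Sigma_x)$. Taking $\mathcal N(0,\Sigma)$ as the reference output law gives
$$I(x;R_t|\mathcal G_t)\le\kappa_t+\mathbb E\log\frac{d\mathcal N(0,\Sigma_x)}{d\mathcal N(0,\Sigma)}(b).$$
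Up to a term free of $b$, the logarithm is $\frac12b^{\mathsf T}Bb$ with $B=\Sigma^{-1}-\Sigma_x^{-1}$. Since $s_m$ is bounded, $\|B\|_F\le C$.

Couple $b$ to $b'\sim\mathcal N(0,\Sigma_x)$ with $\mathbb E\|b-b'\|^2\le2\kappa_t$. As $\mathbb E\|Bb'\|^2\le C$, replacing $b$ by $b'$ changes the expectation by at most $C(\kappa_t+\sqrt{\kappa_t})$. After this replacement, the expectation is $\frac12\mathbb E[\log\det\Sigma+\log(1+s_m)]$.

Let $\mu=\mathbb E[\hat u|\mathcal G_t]$ and $\chi=\operatorname{tr}\mathrm{Cov}(\hat u|\mathcal G_t)$. Concavity of the log-determinant gives
$$\log\det\Sigma\le\log(1-\|\mu\|^2)-\chi .$$
By (8), $(1+s_m)^{-1}-r_m^0\to0$ and $\hat u-\sqrt{r_m^0/N}\,W_m(x-\tilde x)\to0$ in mean square. Hence, with errors $o(1)$ in $L^1$ uniformly in $t$,
$$\chi=r_m^0e_t,\qquad 1-\|\mu\|^2=\mathbb E[(1+s_m)^{-1}|\mathcal G_t]+\chi=r_m^0(1+e_t).$$
The product $(1-\|\mu\|^2)(1+s_m)$ is bounded away from zero and equals $1+e_t+o(1)$ in $L^1$. This proves (15).

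We now sum over the rows. For $e\ge0$,
$$\log(1+e)\le r_me+r_m-1-\log r_m .$$
Also, $\sum_t(\kappa_t+\sqrt{\kappa_t})=o(N)$. So the sum in (13) is at most $N\mathbb E\sum_mg_m(\alpha_mr_m)+o(N)$.

The channels $U_1,\dots,U_T$ observe $x_n$ at total signal-to-noise ratio $v_n=\sum_m(K_m/N)\beta_mw_{m,n}$. Bound their mutual information using the product reference law generated by the inputs $P_{\tilde h_n,\tilde\tau_n}$. Under $\Lambda$, the law of $x$ given $(H_k,w_{k+1})$ is $P_{h_k,\tau_k}$. The resulting bound is therefore $\sum_n\mathbb E\,\mathsf I(h_{k,n},\tau_{k,n};v_n)+o(N)$.

Define
$$\Psi(r)=\mathbb E_\Lambda\mathsf I\Big(h_k,\tau_k;\sum_{m\le k+1}(\alpha_mr_m-\gamma_{m,k})_+w_m\Big)+\sum_{m\le k+1}g_m(\alpha_mr_m).$$
Choose $r$ to minimize the empirical version of $\Psi$ over a finite set $\mathcal R\subset(0,1]^{k+1}$. This choice is $\mathcal F_k$-measurable, as Step 1 requires. Then (12) and (13) yield
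$$\limsup\,(J_{k+1}-J_k)\le\mathbb E\min_{\mathcal R}\Psi-\mathbb E\Gamma_k .$$
Let $\mathcal R$ increase to a dense set. Since $\inf\Psi\le\min\Phi_{k+1}-\mathcal I_k$, we obtain
$$\limsup J_{k+1}\le\mathbb E\min\Phi_{k+1},\tag{16}$$
where the minimum is over the box in (D3).

**Step 4: Induction.** Inequality (11) at stage $k+1$ gives $\liminf J_{k+1}\ge\mathbb E\Phi_{k+1}(\gamma_{k+1})$. By Lemma 4, $\gamma_{k+1}$ lies in the box. Comparison with (16) forces $\gamma_{k+1}$ to be a minimizer almost surely, and gives $J_{k+1}\to\mathbb E\Phi_{k+1}(\gamma_{k+1})$.

Induction from $J_0=0$ proves (D3). Finally, $I(x;Y_k)=NJ_k+I(G;Y_k)$, and the last term is $o(N)$ by Lemma 1(c). This completes the proof of Theorem 1. ∎

## IV. Optimal Adaptation

### A. The Single-Letter Formula

Define
$$D^*(\lambda)=\inf\Big\{\mathbb EV_M:\ \text{decoupled systems with }w_m\in\lambda\mathbb W,\ \sum_m\alpha_m\mathbb Ew_m\le\lambda\mathcal E\Big\}.$$
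This is a control problem for one scalar sample.

**Theorem 2.** *In the model of Section II, for $0<\lambda'<\lambda$,*
$$D^*(\lambda)\le\liminf_ND_N(\lambda)\le\limsup_ND_N(\lambda)\le D^*(\lambda').$$
*In particular, $D^*$ is nonincreasing, and $D_N(\lambda)\to D^*(\lambda)$ at every continuity point of $D^*$.*

No side information is available to the rule or the estimator in this theorem. For achievability, we first remove ties between minimizers, using the lattice argument of Topkis [18]. We then remove the pinning.

**Lemma 5.** *Take any decoupled system. For all but countably many $c>1$, there is a regular decoupled system whose gains have the law of $(cw_m)_m$ and whose final MSE is no larger.*

*Proof.* Realize the given system from $\xi(t)=tx+B(t)$, where $B$ is a Brownian motion, by setting $h_k=\xi(\tau_k)$. Let $\mathcal Y_t$ be generated by $\xi$ up to time $t$ and the independent variables that randomize the gains. At a bounded stopping time $T$, the posterior of $x$ is $P_{\xi(T),T}$. The process $V(\xi(t),t)$ is a supermartingale.

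Keep the random variables $w_m$ fixed. For $\theta\in\mathbb R_+^k$ with $\theta\ge\gamma_{k-1}$, padded by a zero, $T(\theta)=\sum_{m\le k}\theta_mw_m$ is a stopping time. Put
$$F_k(\theta)=I(x;\mathcal Y_{T(\theta)})-\tfrac12\sum_{m\le k}\alpha_m\log\theta_m .$$
The $m$th derivative of the first term is $\frac12\mathbb E[w_mV(\xi(T(\theta)),T(\theta))]$. It is nonincreasing in every coordinate of $\theta$, by optional sampling. So $F_k$ is submodular.

Call $(\theta_k)_{k\le M}$ a *$c$-path* if each $\theta_k$ minimizes $F_k(\theta)+\|\theta\|_1/2c$ over $\theta\ge\theta_{k-1}$. Minimizers exist by coercivity, and they satisfy $\theta_m\le c\alpha_m$ automatically. The given sequence $(\gamma_k)$ is a $1$-path.

Suppose that $c<c'$, and that a $c$-path lies below a $c'$-path up to stage $k-1$. Let $\theta$ and $\theta'$ be their values at stage $k$. Then $\theta\wedge\theta'$ is feasible for the first problem and $\theta\vee\theta'$ for the second. Adding the two optimality inequalities and using submodularity gives
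$$(1/c-1/c')\,\|(\theta-\theta')_+\|_1\le0 .$$
Hence $\theta\le\theta'$.

By induction, every $c$-path with $c>1$ dominates $(\gamma_k)$, so its construction stays in the domain of $F_k$. Paths for different values of $c$ are also ordered. In each coordinate, their ranges therefore span intervals with disjoint interiors. It follows that the path is unique for all but countably many $c$.

For such a $c$, take gains $cw_k$, coefficients $\theta_k/c$ and outputs $\xi(T(\theta_k))$. The gain $cw_k$ is known at time $T(\theta_{k-1})\ge\tau_{k-1}$, which gives (D1). The strong Markov property gives (D2). The new potential is $F_k(c\gamma)+\|\gamma\|_1/2$ up to a constant, so (D3) holds with unique minimizers. Finally, $T(\theta_M)\ge\tau_M$, so the MSE does not increase. ∎

**Lemma 6.** *For every regular decoupled system, there are rules and estimators without side information whose MSE tends to $\mathbb EV_M$. They satisfy $\sum_nw_{k,n}\le N\mathbb Ew_k$ for every $k$.*

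*Proof.* Let $b=\lceil\sqrt{LN}\rceil$, so that $L\ll b\ll N$. Set aside $M$ batches of $b$ rows from each subframe. After subframe $k$, the receiver reads the first $\ell_k<b$ rows of the $k$th batch of each subframe $m\le k$. It ignores all unread rows.

In law, this is an OAS scheme with finitely many additional subframes of rate zero, whose gains repeat earlier gains. Theorem 1 applies to it. The set $S$ now serves only in the analysis.

*Removing the pinning.* Group together the $\ell$th rows of these $k$ batches. By Lemma 1(c) and the chain rule, there is a deterministic $\ell_k<b$ for which the next group has conditional mutual information $O(L/b)=o(1)$ with $G$.

Let $\hat x$ and $\bar x$ be the posterior means given the data read so far, without and with $G$. Consider a row $(a,y)$ of the next group, with gain matrix $W_m$. By Pinsker's inequality and the bounded fourth moment of $y$, knowledge of $G$ changes the conditional mean of $y$ by $o(1)$ in mean square. That is,
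$$\mathbb E\big(a^{\mathsf T}W_m(\bar x-\hat x)\big)^2=\frac1N\mathbb E\|W_m(\bar x-\hat x)\|^2\to0\qquad(m\le k).$$
The positive gains are bounded away from zero. An unpinned sample that has never been sensed retains its prior mean in both estimates. Hence $\mathbb E\|\bar x-\hat x\|^2=o(N)$.

The receiver can thus evaluate (4) with $\hat x$ in place of $\bar x$. This changes the coefficients by $o_P(1)$ and the output vector by $o_P(\sqrt N)$.

*Choosing the gains.* Suppose inductively that the coefficients, and the empirical law of the samples and computed histories, converge to those of the target system through stage $k-1$. Draw the gains $w_{k,n}$ independently from the target kernel for $w_k$, evaluated at the computed history of sample $n$.

If this kernel is continuous, the law of large numbers shows that the empirical law of $(x,H_{k-1},w_k)$ converges to the target law. A general kernel is an $L^1$ limit of continuous kernels, and we let the approximation improve sufficiently slowly with $N$. Switching off $o_P(N)$ further samples enforces the energy bound without changing any limit.

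Every limit in Theorem 1 now has the target potential $\Phi_k$. Regularity identifies $\gamma_k$, and (D2) identifies the law of $h_k$. By the chain rule, the potential of a subsequent zero-rate subframe is $\Phi_k$ restricted to $\gamma\ge\gamma_k$. Such a subframe therefore changes nothing in the limit.

This completes the induction. Theorem 1(c) gives the MSE. ∎

*Proof of Theorem 2.* Pinning can only lower the MSE, and the energy constraint passes to every limit of $\Lambda_N$. Theorem 1 therefore gives the lower bound.

For the upper bound, take any system admissible at $\lambda'$. Apply Lemma 5 with $1<c\le\lambda/\lambda'$, and then Lemma 6. This gives rules admissible at $c\lambda'$ whose limiting MSE is at most that of the chosen system. A receiver at level $\lambda$ can simulate them by scaling its measurements and adding independent Gaussian noise. ∎

### B. Gain over Non-adaptive Sensing

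Let $x=0$ with probability $1-\delta$, and $x\sim\mathcal N(0,1)$ otherwise, where $0<\delta<1$. Take on–off gains $\mathbb W=\{0,w\}$ and $\mathcal E=\infty$, and put $\alpha=\sum_m\alpha_m$. Let $D_{\rm or}$ be the positive root of
$$D\big(1+w(\alpha-\delta+D)\big)=\delta .$$
This is the fixed-point equation of non-adaptive sensing with known support.

**Corollary 1.** *For this signal and these gains, the following hold.*

(a) *Every sequence of rules and estimators has asymptotic MSE at least $D_{\rm or}$.*

(b) *Suppose $\alpha>\delta$, and let $N\to\infty$ and then $w\to\infty$. Both $D_{\rm or}$ and the optimal MSE equal*
$$\frac{\delta+o(1)}{w(\alpha-\delta)},\tag{17}$$
*and sensing all samples in every subframe attains (17).*

(c) *If $M\ge2$ and $\alpha_1>\delta$, then (17) is also attained while sensing only a fraction $\delta+o(1)$ of the samples after the first subframe.*

*Proof.* Consider any decoupled system, and drop the index of its final stage. Summing (3) gives
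$$\sum_m\gamma_m=\alpha-\mathbb E[\tau V].\tag{18}$$
Let $D=\mathbb EV$. Conditioning on whether $x=0$ gives $V\ge\mathbb P(x\ne0|H)/(1+\tau)$. Therefore
$$D\ge\mathbb E\frac{\mathbf 1\{x\ne0\}}{1+\tau},\qquad \mathbb E[\tau V]\ge\delta-D .$$
By (18), $\tau\le w(\alpha-\delta+D)$ almost surely. Substituting this bound gives $D\ge D_{\rm or}$. Theorem 1 now proves (a).

For (b), merge all subframes into one, of rate $\alpha_1=\alpha$. For (c), merge subframes $2,\dots,M$. In both cases take $w_1=w$.

The scalar mutual information at signal-to-noise ratio $\tau$ lies within $\log2$ of $\frac\delta2\log(1+\tau)$. Comparing $\Phi_1$ at its minimizer and at $\alpha_1$ gives $(\alpha_1-\delta)\log(1/\gamma_{1,1})\le C$. Hence $\tau_1\asymp w$.

Let $E=\{|h_1/\tau_1|>w^{-2/5}\}$, and in case (c) take $w_2=w\mathbf 1_E$. The symmetric difference of $E$ and $\{x\ne0\}$ has vanishing probability, and $\mathbb E[x^2\mathbf 1_{E^c}]=O(w^{-6/5})$.

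Put $T=w\sum_m\gamma_m\asymp w$. Then $\tau\le T$, with equality on $E$. In the Brownian representation, the estimator $\mathbf 1_E\,\xi(T)/T$ has error $B(T)/T$ on $E$. It follows that
$$\mathbb E[\tau V]\le T\,\mathbb EV\le\delta+o(1).$$
By (18), $T\ge w(\alpha-\delta-o(1))$, so $\mathbb EV$ is at most (17). Apply Lemmas 5 and 6 to these systems at gain $(1-\varepsilon)w$, and let $\varepsilon\to0$. Part (a) supplies the matching lower bound. ∎

The non-adaptive constant in (17) agrees with the weak-noise analysis of Wu and Verdú [19]. The new point is that no on–off feedback rule improves it. In the notation of [1], the optimal MSE for $M>\rho\delta$ is
$$\frac{\delta\sigma^2}{1-\rho\delta/M}\,(1+o(1))\qquad(\sigma\to0).$$
In this regime, the improvement over a single subframe is due, to first order, to the additional projections. Adaptation can deliver the same error with less sensing energy.

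## V. Conclusion

For Gaussian projections, i.i.d. sub-Gaussian signals, finitely many gains and a fixed number of subframes, Bayesian OAS reduces to a scalar control problem. The reduction covers arbitrary feedback rules and determines the optimal MSE outside a countable set of noise levels.

Three questions remain open. The general unitarily invariant projections of [1] are not covered, because Lemma 2 uses independent columns. The proof does not allow the number of subframes to grow in proportion to $N$. Finally, the optimal rules use exact posterior means, and we have not shown that a polynomial-time receiver attains the same error.
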